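# Optimal landscape modification via stochastic games with applications to Curie–Weiss models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Landscape modification replaces the Hamiltonian $\mathcal H$ of a Metropolis–Hastings chain by a concave function of it, specified by a temperature $\epsilon$, a threshold $c$ and a non-decreasing function $f$. In this paper we determine how well the best $f$ performs, when the parameters are constant in time and the criterion is the worst-case mean time to hit a target. The answer is the value of a stochastic mean-payoff game, in which a walker chooses escape routes and an adversary gambles with the walker's energy. For every irreducible reversible proposal chain on a finite space, the game gives the optimal hitting time up to an explicit factor, which is $\mathcal O(N^3)$ for $N$ spins with $\mathcal H/\epsilon=\mathcal O(N)$. For mean-field models with finitely many blocks and continuous energy, a game of the same kind gives the exact exponential rate. We compute this rate for the Curie–Weiss model with symmetric random fields $\pm\theta$, when $1/\epsilon>\cosh^2(\theta/\epsilon)$ and $c$ is the equilibrium energy. It vanishes if and only if $\theta\le\frac13\log(2+\sqrt3)$. Finally, comparing the optimal barrier height of a finite free energy landscape with a given rational number is polynomial-time Turing equivalent to solving simple stochastic games.

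## 1. Introduction

The landscape modification of Choi (2020) runs the Metropolis–Hastings algorithm at the energy-dependent temperature $\epsilon+f((\mathcal H-c)_+)$. On a fixed state space and as $\epsilon\to0$, this lowers the critical height to a clipped critical height $c^*$, in which $f$ does not appear. For a large system at a fixed temperature the choice of $f$ becomes essential, because flattening the energy removes energetic barriers and creates entropic ones. Choi (2020) gives a condition on $f$ under which the Curie–Weiss free energy becomes a single well, and compares the modified and original critical heights of the random field model by an inequality.

We ask: **what is the best that any $f$ can achieve, and what prevents it from achieving more?** The difficulty is that $f$ treats all states of equal energy alike. Raising the bottom of one well also raises every pass at that energy, and may deepen another well. We show that this interaction is described by a game. Our contributions are as follows.

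1. **A minimax theorem for landscape modification.** In Section 2 we introduce the escape game. Its value determines the optimal hitting time on an arbitrary finite landscape, up to a factor cubic in $1+(\max\mathcal H-\min\mathcal H)/\epsilon+\log(1/\min\mu)$, where $\mu$ is the stationary law of the proposal. Value iteration produces a nearly optimal modification, and a strategy of the adversary gives a lower bound for all $f$ at once.

2. **Exact optimal rates in mean-field models.** In Section 3 we obtain the optimal exponential rate for block models with continuous energy, and a dual formula when there is one block. We evaluate the rate for the two Curie–Weiss models of Choi (2020). In the subcritical random field model, with $c$ at the equilibrium energy, subexponential time is attainable precisely up to the tricritical field strength.

3. **Equivalence with simple stochastic games.** In Section 4 we show that the optimization problem on finite free energy landscapes is equivalent to solving simple stochastic games. Every such game can also be encoded in the energy function of a two-block model.

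The proofs combine potential theory with the theory of monotone, additively homogeneous maps. Earlier work and the origin of these tools are discussed in Section 2.4.

### 1.1. Notations

We use $x_+=\max\{x,0\}$, $x\wedge y=\min\{x,y\}$ and $x\vee y=\max\{x,y\}$. The integral of $v$ against $\nu$ is $\nu(v)$. For a function $g$ on a graph or a cube, $G(g,x,y)$ is the infimum, over paths from $x$ to $y$, of the maximum of $g$ on the path, endpoints included. We set
$$I(m)=\tfrac{1+m}2\log(1+m)+\tfrac{1-m}2\log(1-m).$$

## 2. Landscape modification as a stochastic game

Fix $\epsilon>0$ and $c\in\mathbb R$. Following Choi (2020, Assumption 2.1), call $f:[0,\infty)\to[0,\infty)$ *admissible* if it is differentiable and non-decreasing with $f(0)=0$. Infima over $f$ always range over admissible functions. Up to a constant, the modified Hamiltonian is $F_f\circ\mathcal H$, where
$$F_f(u)=\int_c^u\frac{dv}{f((v-c)_+)+\epsilon}.$$

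Let $\mathcal F$ be the set of concave non-decreasing $F:\mathbb R\to\mathbb R$ with slope $1/\epsilon$ on $(-\infty,c]$. It contains every $F_f$, and its members are $1/\epsilon$-Lipschitz. It is convex, and closed under adding constants and under pointwise infima that are finite. The set $\{F\in\mathcal F:F(c)=0\}$ is compact for locally uniform convergence.

**Lemma 2.1.** *Every $F\in\mathcal F$ has the form $F(u)=\mathrm{const}+\frac1\epsilon\int(u\wedge t)\,\rho(dt)$ for a probability measure $\rho$ on $[c,\infty]$. It is also a locally uniform limit of functions $F(c)+F_f$ with $f$ admissible.*

**Proof.** Take $\rho((u,\infty])=\epsilon F'(u+)$. Let $Z\sim\rho$, and let $U$ be independent with a smooth density supported in $(0,1)$. Let $Z_\delta$ equal $Z+\delta U$ with probability $1-\delta$, and $\infty$ otherwise. The function $u\mapsto\mathbb P(Z_\delta>u)$ is smooth, positive and non-increasing, and equals $1$ for $u\le c$. Hence $f(z)=\epsilon/\mathbb P(Z_\delta>c+z)-\epsilon$ is admissible. As $\delta\to0$, $F_f'\to F'$ boundedly and almost everywhere. ∎

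We define the game abstractly, since it will be applied to both flows and paths.

**Definition 2.1 (Escape game).** Let $\mathcal P$ be a non-empty set of *positions*. Each $x\in\mathcal P$ has an energy $E(x)$ and a non-empty set $\mathcal R_x$ of *routes*. A route is a non-empty set of *stops* $(u,r)$, with energy $u$ and reward $r$. We assume that all energies lie in an interval of length $\epsilon R$, and that $x\mapsto\inf_{\gamma\in\mathcal R_x}\sup_{(u,r)\in\gamma}r$ is bounded. A round from $x$ is played as follows.

1. The walker chooses a route $\gamma\in\mathcal R_x$.
2. The adversary chooses a stop $(u,r)\in\gamma$ and collects $r$.
3. The adversary chooses a finitely supported probability measure $\nu$ on $\mathcal P$ and pays the fee
$$\kappa(u,\nu)=\frac1\epsilon\sup_{t\ge c}\big[\nu(E\wedge t)-u\wedge t\big].$$
The next position is drawn from $\nu$.

By Jensen's inequality, a fair bet on the energy, meaning $\nu(E)=u$, has no fee. The value of the $n$-round game to the adversary is given by $v_0=0$ and
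$$v_{n+1}(x)=\inf_{\gamma\in\mathcal R_x}\ \sup_{(u,r)\in\gamma}\ \sup_\nu\big[r-\kappa(u,\nu)+\nu(v_n)\big].$$
Put $V_n=\sup_xv_n(x)$. The same data define the *depth* $D(F)$ of a modification and the *optimal depth* $D^*$:
$$(TF)(x)=\inf_{\gamma\in\mathcal R_x}\sup_{(u,r)\in\gamma}[r+F(u)],\qquad D(F)=\sup_x\big[(TF)(x)-F(E(x))\big],\qquad D^*=\inf_fD(F_f).$$

### 2.1. Main results

**Theorem 2.1 (The optimal depth is the value of the game).** *We have $D^*=\min_{F\in\mathcal F}D(F)$, and for all $n\ge1$,*
$$D^*\le\frac{V_n}n\le D^*+\frac Rn.$$
*If $F_j$ is the smallest member of $\mathcal F$ with $F_j\circ E\ge v_j$, then $\bar F=\min_{0\le j<n}(F_j-jV_n/n)$ belongs to $\mathcal F$ and satisfies $D(\bar F)\le V_n/n$.*

Now let $Q$ be an irreducible transition matrix on a finite set $\mathcal X$, reversible with respect to the probability measure $\mu$. Let $\mathcal H:\mathcal X\to\mathbb R$ and $\emptyset\ne S\subsetneq\mathcal X$. The modified chain jumps from $x$ to $y$ at rate
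$$Q(x,y)\,e^{-(F(\mathcal H(y))-F(\mathcal H(x)))_+}.$$
Write $t_{\rm hit}(F)=\max_x\mathbb E_x(\tau_S)$, where $\tau_S$ is the hitting time of $S$.

Put $R=(\max\mathcal H-\min\mathcal H)/\epsilon$, and let $\hat{\mathcal H}$ be $\mathcal H$ rounded down to $\min\mathcal H+\epsilon\mathbb Z$. In the *flow game*, positions are the non-empty sets $A\subset\mathcal X\setminus S$ on which $\hat{\mathcal H}$ is constant, and $E(A)$ is that constant. Routes are unit flows $\gamma$ from $A$ to $S$ along the edges of $Q$. The stops of $\gamma$ are the pairs $(u,\log[\mu(A)\mathcal W_u(\gamma)])$ with $\mathcal W_u(\gamma)>0$, where
$$\mathcal W_u(\gamma)=\sum_{\text{edges }\{x,y\}:\ \hat{\mathcal H}(x)\vee\hat{\mathcal H}(y)=u}\frac{\gamma(x,y)^2}{\mu(x)Q(x,y)}.$$

**Theorem 2.2 (Optimal hitting time on a finite landscape).** *Let $D^*=\lim V_n/n$ be the value of the flow game, and let $\Lambda=1+R+\log(1/\min_x\mu(x))$. Then*
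$$e^{D^*-1}\le\inf_ft_{\rm hit}(F_f)\le\Lambda^3e^{D^*+2}.$$

For $N$ spins with uniform $\mu$ and $\mathcal H/\epsilon=\mathcal O(N)$, the two bounds differ by a factor $\mathcal O(N^3)$. For such a system, either some $f$ gives a polynomial hitting time, or the adversary has strategies certifying that none does.

### 2.2. Proof of Theorem 2.1

The functional $D$ is unchanged by adding constants to $F$, and is continuous for locally uniform convergence. Lemma 2.1 and compactness give $D^*=\min_{\mathcal F}D$.

For bounded $v:\mathcal P\to\mathbb R$, let $\mathcal Cv=\inf\{F\in\mathcal F:F\circ E\ge v\}$, which belongs to $\mathcal F$. We use the minimax theorem: a minimum over a compact convex set and a supremum over a convex set commute, for a function that is affine in each variable and continuous in the first (Sion, 1958). Together with Lemma 2.1, it gives
$$(\mathcal Cv)(u)=\min_{F\in\mathcal F,\,F(c)=0}\ \sup_\nu\big[F(u)+\nu(v-F\circ E)\big]=\sup_\nu\big[\nu(v)-\kappa(u,\nu)\big].$$
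Hence $v_{j+1}=T\mathcal Cv_j=TF_j$. Both $T$ and $\mathcal C$ preserve order and commute with adding constants.

Let $F$ attain $D^*$, normalized so that $\inf F\circ E=0$. If $v_j\le F\circ E+jD^*$, then $F_j\le F+jD^*$, and so
$$v_{j+1}\le TF+jD^*\le F\circ E+(j+1)D^*.$$
By induction, $V_n\le R+nD^*$.

Conversely, put $\lambda=V_n/n$. Since $v_n\le v_0+n\lambda$, we have $F_n-n\lambda\le F_0$. Therefore
$$T\bar F\le\min_{0\le j<n}(v_{j+1}-j\lambda)\le\lambda+\min_{1\le j\le n}(F_j\circ E-j\lambda)\le\lambda+\bar F\circ E.$$
Thus $D^*\le D(\bar F)\le\lambda$. ∎

### 2.3. Proof of Theorem 2.2

Fix $F\in\mathcal F$. The chain is reversible with weights $w=\mu e^{-F\circ\mathcal H}$ and conductances $\mu(x)Q(x,y)e^{-F(\mathcal H(x)\vee\mathcal H(y))}$. Let $\mathcal E$ and $\operatorname{cap}$ be its Dirichlet form and capacity, and put
$$\Theta=\max_{\emptyset\ne A\subset\mathcal X\setminus S}\frac{w(A)}{\operatorname{cap}(A,S)}.$$
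Hats denote the same quantities for $\hat{\mathcal H}$. Rounding multiplies each weight and each conductance by a number in $[1,e]$, so $e^{-1}\le\Theta/\hat\Theta\le e$.

Thomson's principle states that
$$1/\widehat{\operatorname{cap}}(A,S)=\min_\gamma\sum_ue^{F(u)}\mathcal W_u(\gamma).$$
There are at most $1+R$ levels $u$. For a position $A$, the ratio $\hat w(A)/\widehat{\operatorname{cap}}(A,S)$ therefore lies between $e^{(TF)(A)-F(E(A))}$ and $1+R$ times this number. A general set $A$ is a union of at most $1+R$ positions, and capacity increases with $A$. Hence
$$e^{D(F)}\le\hat\Theta\le(1+R)^2e^{D(F)}.$$

It remains to prove that $\Theta\le t_{\rm hit}(F)\le e\Lambda\Theta$. The function $h(x)=\mathbb E_x(\tau_S)$ satisfies $\mathcal E(\psi,h)=w(\psi)$ for every $\psi$ vanishing on $S$. Taking for $\psi$ the equilibrium potential of $(A,S)$ gives
$$w(A)\le\mathcal E(\psi,h)\le\operatorname{cap}(A,S)\max h,$$
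which is the lower bound.

For the upper bound, let $A_t=\{h\ge t\}$ and $\psi=((h-t)_+\wedge s)/s$, where $t\ge0$ and $s=e\Theta$. If $A_{t+s}$ is non-empty, the Dirichlet principle gives
$$w(A_{t+s})\le\Theta\,\mathcal E(\psi,\psi)\le\frac\Theta s\,\mathcal E(\psi,h)\le e^{-1}w(A_t).$$
So $w(A_{js})\le e^{-j}w(\mathcal X)$. Every state has weight at least $e^{1-\Lambda}w(\mathcal X)$, so $A_{js}$ is empty for integers $j>\Lambda-1$. Thus $\max h\le\Lambda s$. Taking the infimum over $f$ completes the proof. ∎

### 2.4. Connections with other work

**Optimized ensembles.** Concave energy transformations go back to Azencott and to Catoni (1998). Trebst, Huse and Troyer (2004) optimize energy weights by treating the energy as a one-dimensional diffusion, and Jacka and Hernández-Hernández (2012) minimize commute times rigorously for one-dimensional processes. In those settings there is no competition between different wells and passes at the same energy. Guo et al. (2026) derive bias potentials from a one-player control problem, in which the bias need not be a function of the energy.

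**Tempering and spin systems.** Tempering algorithms are fast for the mean-field Ising model (Madras and Zheng, 2003) and slow for the three-state mean-field Potts model, because of its first-order transition (Bhatnagar and Randall, 2016). The latter mechanism reappears in Theorem 3.2, where we find the exact rate after optimizing over all $f$.

A polynomial hitting time bound for general Hamiltonians on the hypercube is stated in Choi (2022, Theorem 3.1, version of August 2022). We do not use it, and it needs further hypotheses. If $\mathcal H$ is constant apart from two isolated wells, then for every $f$ the chain is a simple random walk until it finds one of them.

**Games and potential theory.** The construction of $\bar F$ is the Collatz–Wielandt argument for monotone homogeneous maps (Gaubert and Gunawardena, 2004). Reading a concave majorant as the value of a gamble is due to Dubins and Savage (1965). Systems of max, min and averaging inequalities were related to stochastic games by Bodirsky and Mamino (2018) and by Allamigeon, Gaubert and Skomra (2018). The level-set argument in Section 2.3 follows the capacitary method of Maz'ya. To our knowledge, energy transformations have not previously been connected with these games.

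## 3. Mean-field models with optimal landscape modification

A *free energy landscape* consists of a space $\mathcal M$, which is a finite connected graph or a cube $[-1,1]^k$, continuous functions $E,J:\mathcal M\to\mathbb R$, and a target $m^*\in\mathcal M$. The modified free energy is $g^F=F\circ E+J$.

In the *path game*, positions are the points $x\in\mathcal M$, and routes are the paths from $x$ to $m^*$. Each point $y$ of a path gives the stop $(E(y),J(y)-J(x))$. Thus the adversary collects the entropy that the walker loses, and
$$D(F)=\sup_x\big[G(g^F,x,m^*)-g^F(x)\big].$$
This is the critical height of $g^F$ whenever $m^*$ minimizes $g^F$.

If $J=0$, $m^*$ minimizes $E$ and $c\ge E(m^*)$, then $F(u)=(u\wedge c)/\epsilon$ is optimal, because it has the smallest increments in $\mathcal F$. In that case $\epsilon D^*$ is the clipped critical height $c^*$. Entropy changes the answer.

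**Example 3.1.** Take a path with five vertices, the first being the target, with $\epsilon=1/3$, $c=0$ and
$$E=(0,1,2,1,0),\qquad J=(4,3,0,3,4).$$
The original landscape has depth $2$, and the fully clipped one has depth $4$. Slope $2$ above $c$ gives $g^F=(4,5,4,5,4)$, of depth $1$.

The adversary can always stop the walker at the second vertex and toss a fair coin between the third and the fifth. This has no fee, and the next reward is $3$ or $-1$, with mean $1$. Hence $D^*=1$. The coin is what detects concavity: the non-concave values $F(0)=0$, $F(1)=1$, $F(2)=4$ would make $g^F$ constant.

### 3.1. Main results

Fix $k$, and divide $N$ spins into blocks of sizes $N_1,\dots,N_k$ with $N_i/N\to\alpha_i>0$. The vector $m(\sigma)$ of block averages lies in a grid $\Gamma_N\subset[-1,1]^k$. Let $E_N\to E$ uniformly on the cube, with $E$ continuous, and put $J(m)=\sum_i\alpha_iI(m_i)$.

As in Choi (2020), a uniformly chosen spin flip is proposed at rate one, and the target distribution is proportional to $e^{-NF(E_N(m(\sigma)))}$. Let $t_N(F)$ be the largest mean time, over initial states, for $m(\sigma)$ to hit a chosen grid point $m^*(N)$ nearest to $m^*$.

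**Theorem 3.1 (Optimal rate in block models).** *Let $D^*$ be the value of the path game on $[-1,1]^k$.*

1. *With the infimum taken separately for each $N$,*
$$\lim_{N\to\infty}\frac1N\log\inf_ft_N(F_f)=D^*.$$

2. *If $k=1$, then*
$$D^*=\sup_{(X,Y)}\Big\{\mathbb E[I(Y)-I(X)]+\frac1\epsilon\inf_{t\ge c}\mathbb E\big[E(Y)\wedge t-E(X)\wedge t\big]\Big\},$$
*where the supremum is over finitely supported random pairs with $Y$ between $X$ and $m^*$.*

3. *Let $k=1$ and $E(m)=-m^2/2-hm$ with $h<0$. Suppose that $g_\epsilon=E+\epsilon I$ has three critical points $m_-^*<0<z^*<m_+^*$. If $m^*=m_-^*$ and $E(m_-^*)\le c\le E(z^*)$, then*
$$D^*=\frac{g_\epsilon(m_c\wedge m_+^*)-g_\epsilon(m_+^*)}\epsilon,\qquad m_c=-h+\sqrt{h^2-2c}.$$
*In particular, $D^*=0$ if and only if $c\le E(m_+^*)$.*

### 3.2. Proof of Theorem 3.1

We first prove item 1. Let $\mu_N=e^{-NJ_N}$ be the law of $m(\sigma)$ under the uniform measure. Put $g_N=F\circ E_N+J_N$, and let $D_N(F)$ be its depth on $\Gamma_N$.

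The magnetization is a reversible chain with weights $w=e^{-Ng_N}$. Its proposal rates between neighbours lie in $[1/N,1]$. So the conductance of an edge $\{x,y\}$ lies between $(w(x)\wedge w(y))/N$ and $w(x)\wedge w(y)$.

Let $n=|\Gamma_N|$, $y\ne m^*(N)$ and $G_y=G(g_N,y,m^*(N))$. The effective resistance $r_y$ between $y$ and $m^*(N)$ is at most $Nn\,e^{NG_y}$, by using an optimal path. It is at least $n^{-2}e^{NG_y}$, because the edges with an endpoint of height at least $G_y$ separate $y$ from $m^*(N)$.

The mean time spent at $y$ before hitting $m^*(N)$ is $w(y)r_y$ when the chain starts at $y$, and is no larger from any other start. Therefore
$$n^{-2}e^{ND_N(F)}\le t_N(F)\le Nn^2e^{ND_N(F)}.\tag{3.1}$$

By Stirling's formula, $g_N-g^F\to0$ uniformly on $\Gamma_N$ and in $F\in\mathcal F$. The functions $g^F$ are equicontinuous. Grid paths can be interpolated, and continuous paths can be followed by grid paths within distance $\mathcal O(1/N)$. Hence $D_N\to D$ uniformly on $\mathcal F$, and item 1 follows.

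For item 2, paths in an interval give $D(F)=\sup_{(X,Y)}\mathbb E[g^F(Y)-g^F(X)]$. Apply the minimax theorem and Lemma 2.1.

For item 3, write $b=-h$, so that $E(b\pm r)=(b^2-r^2)/2$. The mean-field equation $m=\tanh((m-b)/\epsilon)$ gives $z^*>b$. Thus $r_c=m_c-b$ lies in $[z^*-b,\,b-m_-^*]$. If $m_c<m_+^*$, every path from $m_+^*$ to $m_-^*$ visits $m_c$. Both $m_c$ and $m_+^*$ have energy at most $c$, which proves the lower bound.

The function $\beta(r)=\operatorname{artanh}((r-b)_+)/r$ is non-decreasing and equals $1/\epsilon$ at $r=b-m_-^*$. So there is $F\in\mathcal F$, equal to $u/\epsilon$ below $c$, with slope $\beta(r)$ at $(b^2-r^2)/2$ for $0<r<r_c$. For these $r$,
$$(g^F)'(b\pm r)=\operatorname{artanh}(b\pm r)\mp\operatorname{artanh}((r-b)_+)\ge0$$
whenever $b\pm r\in(-1,1)$. Elsewhere $g^F=g_\epsilon/\epsilon$. Hence $g^F$ decreases up to $m_-^*$, is non-decreasing on $[m_-^*,m_c\wedge1]$, and is unmodified beyond $m_c\ge z^*$. This gives the matching upper bound. ∎

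**Remark 3.1 (Tuning).** On $\Gamma_N$, one step of $v_{j+1}=T\mathcal Cv_j$ is a concave hull computation followed by a bottleneck path computation. By Theorem 2.1 and (3.1), $N$ steps produce $\bar F$ with $t_N(\bar F)\le N^{\mathcal O(1)}\inf_ft_N(F_f)$. For fixed $k$ this takes polynomially many arithmetic operations.

### 3.3. The random field Curie–Weiss model

Let the sites carry independent fields $\pm\theta$ with equal probabilities, where $\theta>0$. Group the sites by the sign of their field. Almost surely, Theorem 3.1 applies with $k=2$ and
$$E(m)=-\frac{\bar m^2}2-\theta\,\frac{m_1-m_2}2,\qquad J(m)=\frac{I(m_1)+I(m_2)}2,\qquad\bar m=\frac{m_1+m_2}2.$$
Both functions are invariant under $m\mapsto m^\dagger=(-m_2,-m_1)$. In the subcritical regime of Choi (2020, Theorem 3.2), $E/\epsilon+J$ has two global minimizers, $m^*$ with $\bar m^*>0$ and $m^{*\dagger}$. Define
$$\Phi_\beta(z)=\frac{\operatorname{arsinh}^2(z\cosh\beta\theta)}{2\beta}-\frac12\log(1+z^2),\qquad\beta_t=\inf\{\beta>0:\min\Phi_\beta<0\}.$$
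Let $z_t$ be the largest zero of $\Phi_{\beta_t}$, and put $B(\theta)=\max_{[0,z_t]}\Phi_{\beta_t}$. This is the free energy barrier at the transition temperature.

**Theorem 3.2 (Optimal rate with random fields).** *Suppose that $1/\epsilon>\cosh^2(\theta/\epsilon)$ and $c=E(m^*)$. Then, almost surely,*
$$\lim_{N\to\infty}\frac1N\log\inf_ft_N(F_f)=B(\theta).$$
*The limit does not depend on $\epsilon$. It vanishes if and only if $\theta\le\theta_c:=\frac13\log(2+\sqrt3)\approx0.439$.*

The constant $\theta_c$ is the classical tricritical field (Aharony, 1978). Both cases occur within the hypothesis: for instance, $\theta=0.445$ and $1/\epsilon=1.75$ satisfy it. Since $\mathcal F$ shrinks as $c$ increases, $B(\theta)$ is also the optimum over all $c\ge E(m^*)$.

### 3.4. Proof of Theorem 3.2

We must show that $D^*=B(\theta)$. Write $\beta_0=1/\epsilon$ and $Y=\beta\theta$, and relate $X$ and $z$ by $\sinh X=z\cosh Y$.

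**Step 1: the functions $\Phi_\beta$.** The function $\varrho(\beta)=\cosh^2(\beta\theta)/\beta$ is strictly convex, diverges at $0$, and satisfies $\varrho(\beta_0)<1$. So there is $\beta_s<\beta_0$ such that $\varrho$ decreases to $1$ on $(0,\beta_s]$ and $\varrho<1$ on $(\beta_s,\beta_0]$. We compute
$$\Phi_\beta'(z)=z\Big[\varrho(\beta)\frac{2X}{\sinh2X}-\frac1{1+z^2}\Big].$$
At fixed $z>0$, $X$ increases with $\beta$. Consequently,
$$\Phi_{\beta'}-\Phi_\beta\ \text{ decreases strictly from }0\text{ on }[0,\infty)\quad\text{if }\beta\le\beta_s\text{ and }\beta<\beta'\le\beta_0.\tag{3.2}$$

For $z>0$, the derivative $\Phi_\beta'(z)$ has the sign of
$$(\cosh^2Y-\beta)\,2X+\sum_{j\ge1}\frac{j+\frac12-\beta}{(2j+1)!}(2X)^{2j+1}.\tag{3.3}$$
The coefficients change sign at most twice. By Descartes' rule of signs for power series, there are at most two positive zeros. So the even function $\Phi_\beta$, which tends to infinity with $|z|$, has at most one positive local minimum.

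For $\beta\in(\beta_s,\beta_0]$, zero is a strict local maximum, so $\beta_t\le\beta_s$. By (3.2), $\min\Phi_\beta=0$ for $\beta\le\beta_t$, and $\min\Phi_\beta<0$ for $\beta\in(\beta_t,\beta_0]$. In the second range the positive minimizer $z_\beta$ is unique, hence continuous in $\beta$. There are two cases.

- If $\beta_s\le3/2$, all coefficients in (3.3) are non-negative for $\beta\le\beta_s$. Then $\beta_t=\beta_s$, $z_t=0$ and $B(\theta)=0$.
- If $\beta_s>3/2$, the first non-zero coefficient at $\beta_s$ is negative, so $3/2\le\beta_t<\beta_s$. For $\beta$ near $\beta_t$, $\Phi_\beta$ is then positive on a fixed punctured neighbourhood of $0$. Limit points of $z_\beta$ as $\beta\downarrow\beta_t$ are thus positive zeros of $\Phi_{\beta_t}$. Hence $z_t>0$ and $B(\theta)>0$.

In both cases $z_\beta\to z_t$ as $\beta\downarrow\beta_t$, and the local minima of $\Phi_{\beta_t}$ are $0$ and $\pm z_t$.

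Note that $\cosh^2(3\theta_c/2)=3/2$. If $\theta\le\theta_c$, then $\varrho(3/2)\le1$, so $\beta_s\le3/2$. Conversely, if $\beta_s\le3/2$, then $Y=\beta_s\theta$ satisfies $Y\le3\theta_c/2$ and $\theta=Y/\cosh^2Y$. The last function increases on $[0,3\theta_c/2]$, where $2Y\tanh Y<1$. Hence $\theta\le\theta_c$.

**Step 2: a candidate modification.** Let $p(\beta)=-\min(\beta E+J)$. For $\beta>0$, set
$$\mathcal G(m;\beta,z)=\beta E(m)+J(m)+p(\beta)+\frac{(X-\beta\bar m)^2}{2\beta}.$$
The terms quadratic in $\bar m$ cancel. So $\mathcal G$ is convex in $m$, with minimizer
$$m(\beta,z)=(\tanh(X+Y),\tanh(X-Y)).$$
The minimum equals $\Phi_\beta(z)-\log\cosh Y+p(\beta)$. Since $\min_{m,z}\mathcal G=0$, it also equals
$$W(\beta,z):=\Phi_\beta(z)-\min\Phi_\beta.$$
The same computation gives
$$p(\beta)=\max_\xi\tfrac12\big[-\beta\xi^2+\log\cosh\beta(\xi+\theta)+\log\cosh\beta(\xi-\theta)\big],$$
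so $p$ is strictly convex on $[0,\beta_0]$. Define
$$F_*(u)=\min_{0\le\beta\le\beta_0}[\beta u+p(\beta)].$$
This is the large-$N$ form of the simulated tempering weight (Marinari and Parisi, 1992). The minimizer $\beta(u)$ is unique and continuous. For $u\le c$ it equals $\beta_0$, because $p(\beta)\ge-\beta c-J(m^*)$ with equality at $\beta_0$. Hence $F_*\in\mathcal F$.

The function $g_*=g^{F_*}$ satisfies $0\le g_*\le\mathcal G(\,\cdot\,;\beta,z)$ for $0<\beta\le\beta_0$. Define the *lift* of $m$ to be the pair $(\beta,z)$ given by $\beta=\beta(E(m))$ and $X=\beta\bar m$. It is continuous in $m$, and when $\beta>0$,
$$g_*(m)=\mathcal G(m;\beta,z)\ge W(\beta,z).\tag{3.4}$$
The lifts of $m^*$ and $m^{*\dagger}$ are $(\beta_0,\pm z_{\beta_0})$.

**Step 3: the upper bound.** The set
$$\Sigma=\{(\beta,\pm z_\beta):\beta_t<\beta\le\beta_0\}\cup\big(\{\beta_t\}\times[-z_t,z_t]\big)$$
is path connected, and $W\le B(\theta)$ on it. Every $(\beta,z)$ can be joined to $\Sigma$ without increasing $W$, by (3.2), as follows. If $\beta<\beta_t$, first raise $\beta$ to $\beta_t$. Then descend in $z$ to a local minimum of $\Phi_\beta$. This reaches $\Sigma$ unless $z=0$ and $\beta_t<\beta\le\beta_s$, in which case we lower $\beta$ to $\beta_t$.

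Let $m$ have lift $(\beta,z)$ with $\beta>0$. By convexity of $\mathcal G$, we have $g_*\le g_*(m)$ on the segment from $m$ to $m(\beta,z)$. Continue along the image under $m(\cdot,\cdot)$ of the path just constructed, and then along the image of $\Sigma$, to $m^*$. On these images $g_*\le W$.

If instead $\beta=0$, then $g_*(m)=J(m)$, while $g_*\le J$ everywhere. Move straight to the origin, then along $m(\beta',0)$ for $0<\beta'\le\beta_t$, where $g_*=0$, and continue as before.

In either case $G(g_*,m,m^*)\le g_*(m)\vee B(\theta)$. So $D(F_*)\le B(\theta)$.

**Step 4: the lower bound.** Assume that $B(\theta)>0$, and choose $z^\circ\in(0,z_t)$ with $\Phi_{\beta_t}(z^\circ)=B(\theta)$. By (3.2),
$$W(\beta,z^\circ)=\Phi_\beta(z^\circ)\ge B(\theta)\quad(\beta\le\beta_t),\qquad W(\beta,z^\circ)\ge\Phi_\beta(z^\circ)-\Phi_\beta(z_t)\ge B(\theta)\quad(\beta_t<\beta\le\beta_0).$$
Also $z_{\beta_0}\ge z_t$, again by (3.2). The lift of a path from $m^*$ to $m^{*\dagger}$ must therefore cross $z=z^\circ$, necessarily with $\beta>0$. By (3.4), $G(g_*,m^*,m^{*\dagger})\ge B(\theta)$.

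Now take any $F\in\mathcal F$, normalized by $\min g^F=0$. A supporting line $\beta u+a$ of $F$ has $0\le\beta\le\beta_0$ and $\beta E+a+J\ge0$, so $a\ge p(\beta)$. Thus $F\ge F_*$.

If $x$ minimizes $g^F$, so does $x^\dagger$. Hence $G(g^F,x,m^*)$ and $G(g^F,x,m^{*\dagger})=G(g^F,x^\dagger,m^*)$ are both at most $D(F)$. It follows that
$$D(F)\ge G(g^F,m^*,m^{*\dagger})\ge B(\theta).\qquad∎$$

## 4. The complexity of optimal landscape modification

The examples above have explicit optimizers. We now show that the general problem contains every simple stochastic game.

A *simple stochastic game* (Condon, 1992) is played on a finite directed graph with a winning and a losing sink. Each other vertex has two successors, and the choice between them is made by a maximizer, a minimizer or a fair coin. The value of a vertex is the probability of reaching the winning sink under optimal play. We use the following facts.

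- The values are rationals of polynomial bit length. They form the least $[0,1]$-valued vector that equals $1$ at the winning sink and is, at each non-sink vertex, at least the maximum, minimum or average over its successors, according to its type (Condon, 1992; Chatterjee and Henzinger, 2008).
- A finite turn-based stochastic mean-payoff game has optimal pure stationary strategies, and its values are the limits of the $n$-step values divided by $n$ (Liggett and Lippman, 1969).
- Computing values for these two classes of games, with data in binary, are polynomial-time Turing equivalent tasks (Andersson and Miltersen, 2009).

Let DEPTH be the following problem: given a finite free energy landscape and a number $\lambda$, with $E,J,\epsilon,c,\lambda$ rational and written in binary, decide whether $D^*\le\lambda$.

**Theorem 4.1 (Equivalence with simple stochastic games).**

1. *DEPTH reduces in polynomial time to deciding whether all values of a turn-based stochastic mean-payoff game are non-positive.*

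2. *Given a simple stochastic game, a vertex with value $\mathrm{val}$, and a rational $\zeta\in[0,1]$, one can construct in polynomial time a finite landscape and parameters $\epsilon,c$ such that $D^*=0$ if and only if $\mathrm{val}\le\zeta$.*

3. *From the same data one can write down in polynomial time a continuous energy on $[-1,1]^2$, a target, and parameters $\epsilon,c,\lambda$ such that the model with two equal blocks has $D^*\le\lambda$ if and only if $\mathrm{val}\le\zeta$.*

*In items 2 and 3, the target minimizes $E/\epsilon+J$ and has energy below $c$. In particular, DEPTH is polynomial-time Turing equivalent to solving simple stochastic games.*

The last assertion follows from items 1 and 2, the facts above, and binary search.

**Remark 4.1.** In view of recent algorithms, the equivalence should be read as a structural statement and not as evidence of intractability. The preprint OpenAI (2026) computes the vertices of non-negative value in a turn-based stochastic mean-payoff game of bit length $L$ in time $2^{\mathcal O(\log^2L)}$. After exchanging the players, item 1 transfers this bound to DEPTH. Polynomial-time approximation of game values is announced by Ibsen-Jensen (2026). Neither result is used in our proofs.

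### 4.1. Proof of Theorem 4.1, item 1

Let $u_1<\dots<u_\ell$ list the values of $E$ together with $c-1$ and $c$. Numbers $F(u_i)$ extend to a member of $\mathcal F$ exactly when:

- $F(u_{i+1})\ge F(u_i)$;
- $F(u_{i+1})-F(u_i)=(u_{i+1}-u_i)/\epsilon$ whenever $u_{i+1}\le c$, which we write as two inequalities;
- $F(u_i)\ge p_iF(u_{i-1})+(1-p_i)F(u_{i+1})$, where $u_i=p_iu_{i-1}+(1-p_i)u_{i+1}$.

Add unknowns $G_{x,j}$ for $\operatorname{dist}(x,m^*)\le j\le|\mathcal M|$, subject to
$$G_{x,j}\ge F(E(x))+J(x),\qquad G_{x,j}\ge\min_{y\sim x}G_{y,j-1}\ \ (x\ne m^*),\qquad F(E(x))\ge G_{x,|\mathcal M|}-J(x)-\lambda.$$
The minimum ranges over those unknowns that are defined. For given $F$, the least solution of the first two families is the least elevation of a path from $x$ to $m^*$ of length at most $j$. Since $D^*$ is attained, the whole system is solvable if and only if $D^*\le\lambda$.

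The system has the form $\xi\ge\mathcal S\xi$, where $\mathcal S$ is the one-step operator of the following game on the unknowns. The maximizer chooses an inequality with the current unknown on its left and collects its constant term. The minimizer or chance then chooses an unknown on its right.

If the system is solvable, the iterates $\mathcal S^n0$ are bounded above, so all values are non-positive. Conversely, suppose that all values are non-positive, and let $\delta>0$. Then $\mathcal S^n0\le n\delta$ for some $n\ge1$. As in Section 2.2, $\xi=\min_{0\le j<n}(\mathcal S^j0-j\delta)$ satisfies $\mathcal S\xi\le\xi+\delta$. The set of $\delta$ for which this inequality is solvable is a projection of a finite union of closed polyhedra. It is therefore closed and contains $0$. ∎

### 4.2. Proof of Theorem 4.1, item 2

The condition $\mathrm{val}\le\zeta$ is equivalent to the solvability of a system in unknowns $\phi_1=0,\phi_2,\dots,\phi_n$ with constraints of two kinds:
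$$\phi_i\ge(\phi_j\wedge\phi_l)+a,\qquad|a|\le1,\tag{4.1}$$
$$\phi_i\ge\tfrac12(\phi_{i-1}+\phi_{i+1}),\qquad i\in\mathcal I\subset\{2,\dots,n-1\}.\tag{4.2}$$
To see this, take one unknown for each vertex and use the first fact above. For each coin vertex, introduce copies of its two successors and number them immediately before and after it. The equalities between copies, the maximizer and minimizer inequalities, the sink condition, the bound $\zeta$ and the bounds $0\le\phi_i\le1$ can all be written in the form (4.1).

Set $c=1$ and $1/\epsilon=2n+8$. Let $F^\circ$ be the piecewise linear function that equals $u/\epsilon$ for $u\le1$ and whose slope drops by $2$ at each $i\in\{1,\dots,n\}\setminus\mathcal I$. Its slopes are at least $8$. We normalize members of $\mathcal F$ by $F(0)=0$, and use the following correspondence.

- Given $F\in\mathcal F$, put $\phi=F-F^\circ$ and $\phi_i=\phi(i)$. Then $\phi_1=0$, and (4.2) holds by concavity.
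- Given a solution, interpolate it linearly and extend it by constants outside $[1,n]$. Its slopes lie in $[-1,1]$, so by (4.2) the function $F=F^\circ+\phi$ belongs to $\mathcal F$. The slopes of $F$ are at least $7$.

Take a target with $E(m^*)=J(m^*)=0$. For each constraint (4.1), attach a four-cycle $m^*,y,x,y'$. Give $y,x,y'$ the energies $j,i,l$, and choose $J$ so that $F^\circ\circ E+J$ equals $2,\ 2-a,\ 2$ at these vertices. Then
$$g^F(y)=\phi_j+2,\qquad g^F(x)=\phi_i+2-a,\qquad g^F(y')=\phi_l+2.$$
If $D(F)=0$, then $g^F(x)\ge g^F(y)\wedge g^F(y')$, which is (4.1). Conversely, a solution gives a non-increasing path from every vertex to $m^*$. Finally, $E/\epsilon+J\ge F^\circ\circ E+J\ge1$ away from $m^*$. ∎

### 4.3. Proof of Theorem 4.1, item 3

We keep the system and the correspondence of Section 4.2, and place the constraints along a narrow valley in the square. Put
$$K=n/\epsilon,\qquad U=n+K,\qquad U'=U/\epsilon+4,\qquad M=6(F^\circ(U')+1).$$
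We work with $MJ-M/4$ in place of $J=\frac12(I(m_1)+I(m_2))$, and show that $D^*\le4$ exactly when the system is solvable. Dividing the energy and the threshold by $M$ then gives the claim with $\lambda=4/M$.

**The landscape.** Let $(\eta(t),\omega(t))$, $0\le t\le\frac12$, be a piecewise linear curve with equally spaced breakpoints. For each constraint (4.1), it traverses the loop
$$(0,0),(j,2),(j,4+a),(j,2),(i,2),(i,0),(i,2),(l,2),(l,4+a),(l,2),(0,0).$$
It ends with the loop $(0,0),(U',0),(0,0)$. We call $(j,4+a)$ and $(l,4+a)$ the *peaks* of a constraint loop, and $(i,0)$ its *bottom*. Since $0\le\omega\le5\eta$, the function $d=F^\circ(\eta)-\omega$ satisfies $3\eta\le d\le M/6-1$.

For $m\in[-1,1]^2$, let $t$ be the point of $[0,\frac12]$ nearest to $m_2$. Define
$$s=M\Big[\tfrac14-\tfrac12I(t)-\tfrac12\operatorname{sgn}(m_1)I(m_1)\Big],\qquad E(m)=\min\big\{K|s|,\ \eta(t)+K|s-d(t)|\big\}.$$
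At fixed $m_2$, the variable $s$ is strictly monotone in $m_1$, and $MJ$ is a $1$-Lipschitz function of $s$. When $m_2=t$, every $s\in[0,M/6]$ is attained with $m_1>0$, because $\frac12I(\frac12)<\frac1{12}$ and $\frac12I(1)>\frac14$. At these points $MJ-M/4=-s$.

Within the strip $0\le m_2\le\frac12$, call $\{s=0\}$ the *base* and $\{s=d(t)\}$ the *valley*. The target is the point of the base with $m_2=0$. We have
$$g^F=0\ \text{ on the base},\qquad g^F=\phi(\eta)+\omega\ \text{ on the valley},$$
and the two curves meet at the ends of each loop.

**A solution gives depth at most 4.** Let $F=F^\circ+\phi$, so that $0\le\phi\le1$. From any point, first move $m_2$ to $t$. This preserves $E$ and does not increase $J$. Then move $s$ to $0$ or $d(t)$, according to which term attains the minimum in $E$. The term $F\circ E$ decreases at rate at least $7K$, while $MJ$ increases at rate at most $1$. So we reach the base or the valley without increasing $g^F$.

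On the valley $g^F\ge0$. In a constraint loop both peaks have height at least $3$, and the lower one has height at most $\phi_i+4$.

- A point between the peaks has height at least $\phi_i$. It can reach the base without exceeding the larger of its own height and that of the lower peak.
- Any other point of the valley can reach the base without exceeding the larger of its own height and $3$.

Hence $D(F)\le4$. The same descent applies to $F^\circ$ whether or not the system is solvable, and shows that $g^{F^\circ}\ge0$. As $u/\epsilon\ge F^\circ(u)$, the target minimizes the unmodified free energy.

**Depth at most 4 gives a solution.** If $D(F)\le4$, then $g^F\ge-4$ everywhere. At the valley point $(U',0)$ this gives $F(U')\ge8U'-4$. Also $F(U)\le U/\epsilon=U'-4$. By concavity, $F$ has slope at least $7$ on $(-\infty,U]$.

Fix a constraint loop, and consider the tube in which $t$ lies between its peaks and $|s-d(t)|\le1$. There $1\le\eta\le n$ and $s\ge\eta+1$, so $E=\eta+K|s-d|\le U$. Hence
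$$g^F\ge\phi(\eta)+\omega+6K|s-d|.$$
On the sides $|s-d|=1$, this is at least $6K-4$, which exceeds $K+4\ge\phi_i+4$. On the two ends of the tube, it is at least $(\phi_j\wedge\phi_l)+4+a$.

The bottom has height $\phi_i$, and every path from it to the target meets the boundary of the tube. Since $D(F)\le4$, we obtain
$$(\phi_j\wedge\phi_l)+4+a\le\phi_i+4.$$
This is (4.1), and (4.2) holds by concavity. ∎
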